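# Adaptive instrumental variable estimation in functional linear models: an oracle inequality and sharp rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a scalar response depends linearly on an endogenous curve and a functional instrument is available, the slope solves an ill-posed problem whose operator must be estimated. This paper constructs a data-driven estimator and proves an oracle inequality for its mean square error. The inequality holds for i.i.d. data under fourth moment conditions, given a known bound on these moments and on the norm of the slope. It uses no source condition, eigenvalue decay or known basis. We apply it to the classes defined by the regularity index $\beta>0$ and the signal-to-noise index $\gamma\in[0,1)$ of Florens and Van Bellegem, with a nondegenerate error. Without knowing either index, the estimator has the rate

$$\max\left\{\Big(\frac{\log n}{n}\Big)^{\frac{\beta}{\beta+1-\gamma}},\ \Big(\frac{\log n}{n^2}\Big)^{\frac{\beta}{\beta+2-\gamma}},\ \Big(\frac{\log n}{n^3}\Big)^{\frac{\beta}{\beta+2}}\right\}.$$

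These classes allow overidentification. When the instrument space is infinite dimensional, the same expression without logarithms is the minimax rate, and the logarithms are the exact cost of adaptation. For $\beta<2\gamma$, the worst-case risk of penalized least squares is then larger by a power of $n$, however it is tuned.

**Keywords:** functional data, instrumental variable, oracle inequality, adaptation, many weak instruments.

**JEL Classification:** Primary C26; secondary C14.

## 1 Introduction

Many economic covariates are recorded as curves, and they are often endogenous. A basic model for this situation is

$$y=\langle z,\varphi\rangle+u,\qquad \mathbb E(uw)=0,\tag{1.1}$$

where the covariate $z$ and the instrument $w$ belong to Hilbert spaces. The slope solves $T\varphi=r$, where $T$ is the cross-covariance operator of $z$ and $w$ and $r=\mathbb E(yw)$. Neither $T$ nor $r$ is known.

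Florens and Van Bellegem (2015), hereafter FVB, study the penalized least squares estimator $(\alpha I+T_n^*T_n)^{-1}T_n^*r_n$ built on the sample versions of $T$ and $r$. They describe the model by two indices. The index $\beta$ measures the regularity of $\varphi$ relative to $T$, and $\gamma$ measures how fast the noise decays along the singular functions of $T$. Their Theorem 2.1 and Corollary 2.1 give the mean square rate $n^{-\beta/(\beta+1-\gamma)}$.

That result requires $\beta<2$, $\gamma<1$ and $\|T_n-T\|=\mathcal O_p(\alpha)$. When $T_n$ converges at the rate $n^{-1/2}$, the last condition amounts to $\beta\ge1+\gamma$. The optimal $\alpha$ depends on both indices. FVB leave open the construction of an adaptive rule, as well as the rates under weak instruments.

Later work covers other aspects of the problem. Babii and Florens (2018) and Babii (2020) obtain the rate $n^{-\beta/(\beta+1)}$ without the condition on $T_n-T$, but also without the gain due to $\gamma$. Johannes (2016) finds minimax rates under stationarity, which makes the singular functions known. For inverse problems with a noisy operator, adaptive procedures are available when the singular functions are known (Johannes & Schwarz, 2012) or when the operator acts along a known smoothness scale (Hoffmann & Reiss, 2008). In nonparametric instrumental regression, Chen and Reiss (2011) derive minimax rates under a link condition, Han, Lane and Sokullu (2026) treat eigenvalues drifting to zero, and Tan and Syrgkanis (2026) adapt to the source index by a discrepancy principle. To our knowledge, none of this work gives an estimator that adapts to the pair $(\beta,\gamma)$.

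Our main result, Theorem 2.1, is an oracle inequality. It compares the risk of one data-driven estimator with the bias and variance that one would face if $T$ were known, plus explicit terms for the unknown operators. It holds for every distribution that satisfies fourth moment conditions and a norm bound on $\varphi$, with a known constant. These moment conditions replace the high-level assumption of FVB on $T_n-T$ and are not implied by it.

On the classes of FVB with a nondegenerate error, the inequality gives an adaptive rate for all $\beta>0$ and $0\le\gamma<1$. With an infinite dimensional instrument space we show that this rate is sharp, including its logarithms. In particular, the exponent of FVB is uniformly attainable exactly when $\beta\ge\gamma$.

As an illustration, take $\beta=\gamma=1/2$. The bound in Theorem 2.1 of FVB is at best $n^{-1/4}$, and that of Babii and Florens is $n^{-1/3}$. We show that no tuning of penalized least squares is uniformly faster than $n^{-2/5}$. Our estimator has the rate $(\log n/n)^{1/2}$.

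The construction borrows several ideas. Estimating the two copies of $T$ on different observations comes from split-sample and jackknife instrumental variables (Angrist & Krueger, 1995; Angrist, Imbens, & Krueger, 1999), which van der Laan, Kallus and Bibaut (2025) combine with Tikhonov regularization. Regularized weighting of many instruments appears in Carrasco (2012) and Hansen and Kozbur (2014). We also use medians of block means (Nemirovsky & Yudin, 1983; Hsu & Sabato, 2016), the minimization of a penalty under a residual constraint (Morozov, 1966), and pairwise comparisons in the manner of Goldenshluger and Lepski (2011).

Section 2 defines the estimator and states the oracle inequality. Section 3 gives the lower bounds and discusses instrument strength. All proofs are in the appendix.

## 2 The functional model and the data-driven estimator

### 2.1 The statistical model

Let $\mathcal F$ and $\mathcal W$ be nonzero real separable Hilbert spaces. We write $h\otimes f$ for the operator $g\mapsto\langle f,g\rangle h$. The operator norm is $\|\cdot\|$ and the Hilbert–Schmidt norm is $\|\cdot\|_2$. For $z\in\mathcal F$ and $w\in\mathcal W$, set

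$$T=\mathbb E(w\otimes z),\qquad \Sigma=\mathbb E(w\otimes w),\qquad \Omega=\mathbb E(u^2\,w\otimes w).$$

**Assumption 1.** *The data are $n$ independent copies of $(y,z,w)$, and (1.1) holds with $\varphi$ orthogonal to the kernel of $T$.*

If $T$ is injective, as in FVB, the last condition is void. Otherwise it selects the solution of minimal norm.

**Assumption 2.** *For a known constant $K\ge10$, the quantities $\|\varphi\|^2$, $\mathbb Ey^4$, $\mathbb E\|z\|^4$ and $\mathbb E\|w\|^2$ are at most $K$, and*
$$\mathbb E\langle w,h\rangle^4\le K\langle\Sigma h,h\rangle^2\qquad\text{for all }h\in\mathcal W.$$

The kurtosis condition holds, for instance, for Gaussian instruments. Heteroskedasticity is allowed, and the operators need not share eigenfunctions.

We denote by $(\lambda_j,\phi_j,\psi_j)$ the singular system of $T$, so that $T\phi_j=\lambda_j\psi_j$ with $\lambda_j>0$. We put $\varphi_j=\langle\varphi,\phi_j\rangle$.

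### 2.2 Definition of the estimator

Let $\ell$ be the smallest odd integer with $\ell\ge16\log n$. Let $k=\lfloor n/(4\ell)\rfloor$ and $m=k\ell$. Form four disjoint subsamples of size $m$, numbered 0 to 3, and cut each into $\ell$ blocks of size $k$.

Let $\hat\Sigma$ be the mean of $w_i\otimes w_i$ on subsample 0. The means of $w_i\otimes z_i$ and $y_iw_i$ on subsample $j$ are $T^{(j)}$ and $r^{(j)}$. The means on its block $b$ are $T^{(j)}_b$ and $r^{(j)}_b$.

Given $\alpha,\rho>0$ and two estimates $T',T''$ of $T$, define

$$\begin{gathered}M=\alpha(I+\hat\Sigma/\rho),\qquad X=(I+T'^*M^{-1}T'')^{-1},\\ G=XT'^*M^{-1},\qquad Y=\Big(\frac{X+X^*}{2}-\frac I4\Big)_+ .\end{gathered}\tag{2.1}$$

Here $(\cdot)_+$ is the positive part of a self-adjoint operator, and $X=0$ if the inverse does not exist. The operator $G$ is a weighted, regularized inverse of $T$. The operators $X$ and $Y$ estimate

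$$R_\alpha=\alpha(\alpha I+T^*T)^{-1}\qquad\text{and}\qquad Y_\alpha=(R_\alpha-I/4)_+ ,$$

which extract the part of a function that is poorly identified at level $\alpha$.

We also need a median for points of a normed space. To each point, attach the radius of the smallest closed ball centred at it that contains more than half of the points. The *metric median* is the point with the least radius. Ties are always broken in a fixed order.

Let $\mathcal A$ be the set of powers of two in $[n^{-2},1]$. Let $\kappa$ be a large constant depending only on $K$, which is fixed in Section A.1.

*Step 1: a confidence set.* For each $\alpha\in\mathcal A$ and each power of two $\rho\in[1/n,n]$, compute $G$ from $(T',T'')=(T^{(1)},T^{(2)})$. Let $(\hat T_G,\hat r_G)$ be the metric median of the $\ell$ pairs $(GT^{(3)}_b,Gr^{(3)}_b)$, for the norm $(\|\cdot\|_2^2+\|\cdot\|^2)^{1/2}$. Let $\hat\sigma_G^2$ be the ordinary median of the $\ell$ block means of $\|Gw_i\|^2$ on subsample 3. Set

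$$\mathcal C=\big\{f\in\mathcal F:\ \|f\|^2\le K,\ \ \|\hat r_G-\hat T_Gf\|^2\le\kappa\hat\sigma_G^2/k\ \text{ for all these }G\big\}.$$

If $\mathcal C$ is empty, set $\hat\varphi=0$ and stop.

*Step 2: candidates.* For $\alpha\in\mathcal A$ and $b\le\ell$, compute $X$ and $Y$ from $(T^{(1)}_b,T^{(2)}_b)$ with $\rho=(k\alpha)^2/\kappa$. Define the penalty

$$p_{\alpha,b}(f)=\min\big\{\|Xf\|,\ \|Yf\|+(k\alpha)^{-1}\big\}.$$

Let $f_{\alpha,b}$ minimize $p_{\alpha,b}$ over $\mathcal C$, and give it the score

$$s_{\alpha,b}=\kappa\ \operatorname{median}_{b'}\ p_{\alpha,b'}(f_{\alpha,b}).$$

*Step 3: selection.* The estimator $\hat\varphi$ is the candidate $f_{\alpha,b}$ that minimizes

$$s_{\alpha,b}+\max_{\alpha'\ge\alpha,\ b'\le \ell}\big(\|f_{\alpha,b}-f_{\alpha',b'}\|-s_{\alpha',b'}\big)_+ .\tag{2.2}$$

The set $\mathcal C$ is closed, bounded and convex. Each candidate is therefore the better of the solutions of two convex programs. We take the solutions of minimal norm, which lie in the span of $z_1,\dots,z_n$, so the computation is finite dimensional.

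Rule (2.2) reverses the usual comparison. A candidate is compared with the *more* regularized ones, and the margin is an observed penalty rather than a standard deviation. The proof then needs no control of $X$ for small $\alpha$, where $X$ may be far from $R_\alpha$.

### 2.3 Mean square convergence

Define

$$V(\alpha)=\sum_j\frac{\lambda_j^2\langle\Sigma\psi_j,\psi_j\rangle}{(\alpha+\lambda_j^2)^2},\qquad N(\alpha)=\frac{1+V(\alpha)}{n}+\frac{V(\alpha)}{n^2\alpha}+\frac1{n^3\alpha^2},$$

$$B(\alpha)=\min\Big\{\|R_\alpha\varphi\|^2,\ \sum_{\lambda_j^2<\alpha}\varphi_j^2+\Big(\frac{\log n}{n\alpha}\Big)^2\Big\}.$$

If $T$ were known and the noise had covariance $\Sigma/n$, Tikhonov regularization would have squared bias $\|R_\alpha\varphi\|^2$ and variance $V(\alpha)/n$. The second entry of $B$ contains the bias of spectral cut-off, which removes saturation.

**Theorem 2.1.** *Under Assumptions 1 and 2, there are constants $C$ and $n_0$, depending only on $K$, such that for $n\ge n_0$*

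$$\mathbb E\|\hat\varphi-\varphi\|^2\le C\inf_{0<\alpha\le1}\big\{B(\alpha)+N(\alpha)\log n+N(\alpha)^2\log^4n\big\}.$$

The last term is dominated by the second whenever $N(\alpha)\le(\log n)^{-3}$. Letting $n\to\infty$ and then $\alpha\to0$ shows that $\hat\varphi$ is mean square consistent under these two assumptions alone.

To obtain rates, we introduce the indices of FVB. Fix $\beta>0$, $0\le\gamma<1$ and $\Gamma\ge10$. The estimator uses none of them.

**Assumption 3.** *We have $\Sigma\le\Gamma\Omega$, and*

$$\sum_j\frac{\varphi_j^2}{\lambda_j^{2\beta}}\le\Gamma,\qquad \sum_j\frac{\langle\Omega\psi_j,\psi_j\rangle}{\lambda_j^{2\gamma}}\le\Gamma.$$

The two sums are uniform versions of Assumptions 4 and 5 of FVB. They write the second with $\phi_j$; since $\Omega$ acts on $\mathcal W$, we read it with $\psi_j$. The inequality $\Sigma\le\Gamma\Omega$ is an additional nondegeneracy condition, which holds if $\mathbb E(u^2\mid w)\ge1/\Gamma$.

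Let $\mathcal P_{\beta,\gamma}$ be the set of distributions satisfying Assumptions 1 to 3. For $L\ge1$, set

$$\alpha_n(L)=\max\Big\{\Big(\frac Ln\Big)^{\frac1{\beta+1-\gamma}},\ \Big(\frac L{n^2}\Big)^{\frac1{\beta+2-\gamma}},\ \Big(\frac L{n^3}\Big)^{\frac1{\beta+2}}\Big\},\qquad \pi_n(L)=\alpha_n(L)^\beta.\tag{2.3}$$

**Corollary 2.1.** *For every $\beta>0$ and $0\le\gamma<1$,*

$$\sup_{\mathcal P_{\beta,\gamma}}\mathbb E\|\hat\varphi-\varphi\|^2=\mathcal O\big(\pi_n(\log n)\big).$$

## 3 Optimality and instrument strength

### 3.1 The minimax rate and the cost of adaptation

The next result shows that neither the powers of $n$ nor the logarithms in Corollary 2.1 can be improved by an adaptive estimator. Throughout, $\pi_n$ is computed at the pair $(\beta,\gamma)$.

**Theorem 3.1.** *Let $\mathcal W$ be infinite dimensional, $\beta>0$ and $0\le\gamma<1$.*

*(i) The minimax risk satisfies*
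$$\inf_{\tilde\varphi}\ \sup_{\mathcal P_{\beta,\gamma}}\mathbb E\|\tilde\varphi-\varphi\|^2\asymp\pi_n(1).$$

*(ii) Suppose that, for some $\beta'>\beta$ and $\epsilon>0$, an estimator $\tilde\varphi$ has maximal risk $\mathcal O(n^{-\epsilon}\pi_n(1))$ over $\mathcal P_{\beta',\gamma}$. Then*
$$\liminf_{n\to\infty}\ \pi_n(\log n)^{-1}\sup_{\mathcal P_{\beta,\gamma}}\mathbb E\|\tilde\varphi-\varphi\|^2>0.$$

*Both statements remain true when the classes are restricted to Gaussian distributions with injective $T$.*

The minimax exponent is strictly increasing in $\beta$. The hypothesis of (ii) therefore holds for any estimator that is minimax, up to logarithms, on a single smoother class.

### 3.2 The penalized least squares estimator

One may ask whether a better analysis of the estimator of FVB would give the same rates. It would not. Let $T_n$ and $r_n$ be the means over the whole sample, and consider

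$$\bar\varphi_{\alpha,g}=\big(\alpha I+T_n^*g(\Omega)T_n\big)^{-1}T_n^*g(\Omega)r_n,$$

where $g\ge0$ is a bounded function. The choice $g=1$ is penalized least squares. Other choices give the weighted estimators of Section 4.2 of FVB when $\Omega$ is known.

**Proposition 3.1.** *Let $\mathcal W$ be infinite dimensional and $0<\beta<2\gamma<2$. There are distributions $P_n\in\mathcal P_{\beta,\gamma}$ under which, with probability tending to one,*

$$\inf_{\alpha>0,\ g\ge0}\|\bar\varphi_{\alpha,g}-\varphi\|^2\ge(2n)^{-\frac{2\beta}{\beta+2}}.$$

For $\beta<2\gamma$, the exponent $2\beta/(\beta+2)$ is strictly smaller than each of the three exponents in $\pi_n(1)$. The bound covers all data-driven choices of $\alpha$ and $g$.

### 3.3 A discussion on three degrees of instrument strength

For large $n$, the maximum in (2.3) divides the indices into three regions. In the table, $L=1$ gives the minimax rate and $L=\log n$ gives the adaptive rate.

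| Instruments | Indices | $\pi_n(L)$ |
|---|---|---|
| strong | $\beta\ge\gamma$ | $(L/n)^{\beta/(\beta+1-\gamma)}$ |
| weak | $3\gamma-2\le\beta<\gamma$ | $(L/n^2)^{\beta/(\beta+2-\gamma)}$ |
| very weak | $\beta<3\gamma-2$ | $(L/n^3)^{\beta/(\beta+2)}$ |

FVB call the instruments strong when $\beta+1>\gamma$. If strength is to mean that their rate can be reached uniformly on $\mathcal P_{\beta,\gamma}$, the condition is $\beta\ge\gamma$.

The lower bounds in the last two rows use overidentification. The sums in Assumption 3 do not restrict the components of $w$ in the kernel of $T^*$, and the statistician does not know which components these are.

To interpret the second row, take a scalar covariate and $d$ instruments of variance $1/d$, and let $\|T\|=\lambda$. The concentration parameter is $\mu^2\asymp nd\lambda^2$. Many-instrument theory suggests a variance of order $1/\mu^2+d/\mu^4$ (Bekker, 1994; Chao & Swanson, 2005). With $d\asymp\lambda^{-2\gamma}$ and $\alpha=\lambda^2$, these are the terms $V(\alpha)/n$ and $V(\alpha)/(n^2\alpha)$.

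The third row reflects that $\Sigma$ is also unknown. An informative direction with very small variance cannot be isolated when it is hidden among more than $n$ noisy directions. Verzelen and Gassiat (2018) find a related effect of unknown covariance in high dimensional regression.

We do not address the choice of $K$ and $\kappa$ from the data, dependent observations, or limit distributions.

## APPENDIX

## A Lemmas and proofs

The notation $\lesssim$ hides a constant that depends only on $K$ until the end of Section A.1, and on $(K,\Gamma,\beta,\gamma)$ afterwards. We take $n$ large, so that $m\ge n/8$ and $k\ge16K$. For a bounded operator $H$ from $\mathcal W$ to a Hilbert space, put

$$\sigma(H)^2=\mathbb E\|Hw\|^2=\|H\Sigma^{1/2}\|_2^2.$$

Let $A_\alpha=T^*(\alpha I+TT^*)^{-1}$, so that $V(\alpha)=\sigma(A_\alpha)^2$. Let $\hat V(\alpha)=\|A_\alpha\hat\Sigma^{1/2}\|_2^2$. This is the series defining $V(\alpha)$ with $\hat\Sigma$ in place of $\Sigma$. Both $V$ and $\hat V$ are nonincreasing.

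**Lemma A.1.** *For a fixed $H$, we have $\mathbb E\|Hw\|^4\le K\sigma(H)^4$. If $T'$ and $r'$ are means over $q$ observations, then $\mathbb E\|H(T'-T)\|_2^2$ and $\mathbb E\|H(r'-r)\|^2$ are at most $K\sigma(H)^2/q$.*

*Proof.* Expand $\|Hw\|^4$ in an orthonormal basis, and apply Cauchy–Schwarz and Assumption 2 to each term. The two variances are at most $q^{-1}\mathbb E(\|Hw\|^2\|z\|^2)$ and $q^{-1}\mathbb E(\|Hw\|^2y^2)$. Cauchy–Schwarz bounds both as stated. $\square$

**Lemma A.2.** *(i) If $\ell$ independent events each have probability at least $3/4$, then more than half of them occur with probability at least $1-n^{-2}$. (ii) If more than half of a finite family of points lie within distance $\varepsilon$ of $x$, their metric median lies within $3\varepsilon$ of $x$.*

*Proof.* In (i), Hoeffding's inequality bounds the failure probability by $e^{-\ell/8}$. In (ii), each point within $\varepsilon$ of $x$ has radius at most $2\varepsilon$. The ball attached to the median therefore has radius at most $2\varepsilon$, and it contains one of these points. $\square$

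The next lemma is a version of the lower tail bounds of Koltchinskii and Mendelson (2015) and Oliveira (2016).

**Lemma A.3.** *There is $C_1=C_1(K)$ such that, for each fixed $\alpha>0$, the event*
$$\mathcal E_0(\alpha)=\big\{\Sigma\le C_1(\hat\Sigma+I/n),\ \ \hat V(\alpha)\le2V(\alpha)\big\}$$
*satisfies $\mathbb P(\mathcal E_0(\alpha)^c)\lesssim1/n$.*

*Proof.* By Lemma A.1 and Chebyshev's inequality, $\hat V(\alpha)>2V(\alpha)$ with probability at most $K/m$.

Let $c_1=(64K)^2$, $D=\Sigma+(c_1/m)I$ and $g(x)=\min(x^2,4K)$. Since $x^2-g(x)\le x^4/(4K)$, we have $\mathbb Eg(\langle w,h\rangle)\ge\langle\Sigma h,h\rangle-1/4$ whenever $\langle Dh,h\rangle=1$. Let $Z$ be the supremum over such $h$ of

$$\mathbb Eg(\langle w,h\rangle)-\frac1m\sum_i g(\langle w_i,h\rangle),$$

where the sum is over subsample 0. The function $g$ is $4\sqrt K$-Lipschitz. With independent random signs $\varepsilon_i$, symmetrization and contraction (Boucheron, Lugosi, & Massart, 2013, Chapter 11) give

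$$\mathbb EZ\le8\sqrt K\ \mathbb E\Big\|\frac1m\sum_i\varepsilon_iD^{-1/2}w_i\Big\|\le\frac{8K}{\sqrt{c_1}}=\frac18.$$

Changing one observation changes $Z$ by at most $4K/m$. The bounded differences inequality gives $\mathbb P(Z>1/4)\le e^{-m/(512K^2)}$. When $Z\le1/4$, homogeneity yields $\hat\Sigma\ge\Sigma-D/2$, that is, $\Sigma\le2\hat\Sigma+(c_1/m)I$. Take $C_1=8c_1$. $\square$

### A.1 Proof of Theorem 2.1

The following lemma is the main tool. Its proof does not compare $T'^*M^{-1}T''$ with its mean. It uses an exact factorization in which the first order errors appear only after multiplication by a regularized inverse of $T$.

**Lemma A.4.** *Condition on a value of $\hat\Sigma$ with $\Sigma\le C_1(\hat\Sigma+I/n)$. Let $\alpha>0$, $\rho\ge1/n$, $\bar V\ge\max\{V(\alpha),\hat V(\alpha)\}$ and $t=\alpha\bar V/\rho$. Let $T',T''$ be means over two disjoint sets of $q$ observations outside subsample 0. There are nonnegative functions $\xi,\zeta,\chi$ of $(T',T'')$ and a constant $C_2=C_2(K)$ such that*

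$$\mathbb E\xi^2\le\frac{C_2\bar V}{q},\qquad \mathbb E\zeta^2\le\frac{C_2\min(\rho,1)}{q^2\alpha^2},\qquad \mathbb E\chi^2\le\frac{C_2\,\rho}{q\alpha^2},\tag{A.1}$$

*and such that, when $\xi+\zeta\le1/4$, the operators (2.1) satisfy*

$$\|Y-Y_\alpha\|_2\le\|X-R_\alpha\|_2\le3(\xi+\zeta)+t,\tag{A.2}$$
$$\|(X-R_\alpha)f\|\le\tfrac12\|R_\alpha f\|+(3\xi+2t)\|f\|\quad\text{for all }f,\tag{A.3}$$
$$\|GT-(I-R_\alpha)\|\le5(\xi+\zeta)+t,\tag{A.4}$$
$$\sigma(G)^2\le C_2(\bar V+\chi^2).\tag{A.5}$$

*Proof.* Put

$$D=\frac\alpha\rho\hat\Sigma,\quad J_0=\alpha I+TT^*,\quad J=J_0+D=M+TT^*,\quad S=I+T^*M^{-1}T,\quad A=T^*J^{-1}.$$

Direct multiplication gives

$$SA=T^*M^{-1},\qquad AT=I-S^{-1},\qquad M^{-1}=J^{-1}+A^*SA.\tag{A.6}$$

Since $\rho\ge1/n$, we have $\Sigma\le C_1(\rho/\alpha)M\le C_1(\rho/\alpha)J$. Also $J\ge\alpha I$. Hence

$$\|\Sigma^{1/2}J^{-1}\Sigma^{1/2}\|\le\frac{\min(C_1\rho,K)}{\alpha},\qquad \operatorname{tr}(\Sigma^{1/2}J^{-1}\Sigma^{1/2})\le\frac K\alpha.\tag{A.7}$$

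**Effect of the weight.** We have

$$0\le J_0^{-1}-J^{-1}=J_0^{-1}DJ_0^{-1}-J_0^{-1}DJ^{-1}DJ_0^{-1}\le J_0^{-1}DJ_0^{-1}.$$

As $S^{-1}-R_\alpha=T^*(J_0^{-1}-J^{-1})T$, it follows that $0\le S^{-1}-R_\alpha\le A_\alpha DA_\alpha^*$. The last operator has trace $\alpha\hat V(\alpha)/\rho$. Therefore

$$\|S^{-1}-R_\alpha\|_2\le t.\tag{A.8}$$

Next, $A_\alpha-A=A_\alpha DJ^{-1}$. Using $D\le J$ and (A.7),

$$\sigma(A_\alpha-A)\le\|A_\alpha D^{1/2}\|_2\,\|D^{1/2}J^{-1/2}\|\,\|J^{-1/2}\Sigma^{1/2}\|\le(C_1\bar V)^{1/2}.$$

Thus $\sigma(A)^2\lesssim\bar V$.

**Stochastic terms.** Let $\Delta'=T'-T$ and $\Delta''=T''-T$. Define

$$a'=A\Delta',\qquad a''=A\Delta'',\qquad e=\Delta'^*J^{-1}\Delta'',$$
$$\xi=\|a'\|_2+\|a''\|_2,\qquad \zeta=\|e\|_2,\qquad \chi=\sigma(\Delta'^*J^{-1})=\|\Sigma^{1/2}J^{-1}\Delta'\|_2.$$

Lemma A.1 gives

$$\mathbb E\xi^2\le\frac{4K\sigma(A)^2}{q},\qquad \mathbb E(\zeta^2\mid T')\le\frac{K\chi^2}{q},\qquad \mathbb E\chi^2\le\frac Kq\|\Sigma^{1/2}J^{-1}\Sigma^{1/2}\|_2^2.$$

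The last squared norm is at most the product of the two bounds in (A.7). This proves (A.1).

**Factorization.** By (A.6),

$$T'^*M^{-1}=(I+a'^*)SA+\Delta'^*J^{-1}.\tag{A.9}$$

Multiply on the right by $T''$. Since $AT''=I-S^{-1}+a''$ and $\Delta'^*J^{-1}T=a'^*$, we obtain

$$I+T'^*M^{-1}T''=(I+a'^*)\,S\,(I+a'')+e.\tag{A.10}$$

Assume now that $\xi+\zeta\le1/4$, and let $X_0=(I+a'')^{-1}S^{-1}(I+a'^*)^{-1}$. Then $\|X_0\|\le(1-\xi)^{-1}\le4/3$, and

$$X_0-S^{-1}=-a''X_0-S^{-1}a'^*(I+a'^*)^{-1}.$$

With (A.8), this gives $\|X_0-R_\alpha\|_2\le2\xi+t$. By (A.10), $X=(X_0^{-1}+e)^{-1}$ exists, $\|X\|\le2$ and $X-X_0=-XeX_0$. The second inequality of (A.2) follows. Moreover,

$$\|(X-R_\alpha)f\|\le2\zeta\|X_0f\|+(2\xi+t)\|f\|\le2\zeta\|R_\alpha f\|+(1+2\zeta)(2\xi+t)\|f\|,$$

which gives (A.3).

The operators $(X+X^*)/2$ and $R_\alpha$ differ from $I$ by compact self-adjoint operators. They thus have orthonormal eigenbases $(e_i)$ and $(e'_j)$, with eigenvalues $(x_i)$ and $(x'_j)$. The function $g(x)=(x-1/4)_+$ is 1-Lipschitz, so

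$$\|Y-Y_\alpha\|_2^2=\sum_{i,j}\{g(x_i)-g(x'_j)\}^2\langle e_i,e'_j\rangle^2\le\Big\|\frac{X+X^*}2-R_\alpha\Big\|_2^2\le\|X-R_\alpha\|_2^2.$$

This completes (A.2).

Finally, (A.9) and $XX_0^{-1}=I-Xe$ give

$$G=UA+X\Delta'^*J^{-1},\qquad U=(I-Xe)(I+a'')^{-1}.$$

Here $\|U-I\|\le\frac43(2\zeta+\xi)\le3(\xi+\zeta)$, and so $\|U\|\le2$. Hence $\sigma(G)\le2\sigma(A)+2\chi$, which gives (A.5). Also $GT=U(I-S^{-1})+Xa'^*$, and (A.4) follows from (A.8). $\square$

We record one consequence. Since $\|R_\alpha-Y_\alpha\|\le1/4$, inequality (A.4) shows that if $\xi+\zeta\le1/40$ and $t\le1/8$, then $\|I-GT-Y_\alpha\|\le1/2$. In that case

$$\|f\|\le2\|GTf\|+2\|Y_\alpha f\|\qquad\text{for all }f\in\mathcal F.\tag{A.11}$$

*Proof of the Theorem.* Set

$$C_3=2+3\sqrt{8KC_2},\qquad \kappa=\max(288K^2,\ 512C_2,\ 2C_3).$$

Fix $\alpha_0\in(0,1]$; we prove the bound at $\alpha_0$. The squared error never exceeds $4K$. We may therefore assume that $N(\alpha_0)\log^2n\le c$ for a small constant $c=c(K)\le1$, since otherwise the third term of the bound suffices.

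Then $\alpha_0\ge n^{-3/2}$, so $\mathcal A$ contains a point $\alpha_*\in(\alpha_0/8,\alpha_0/4]$. Put

$$N_*=N(\alpha_*),\qquad \bar V=2V(\alpha_*),\qquad \eta=\sqrt{\ell N_*}+\ell^2N_*.$$

We have $N_*\le512N(\alpha_0)$. Since $N_*\ge n^{-3}\alpha_*^{-2}$ and $N_*\ge\bar V/(2n)$, a small enough $c$ ensures

$$(k\alpha_*)^2/\kappa\ge1/n,\qquad 8C_2\bar V/k\le1/64.\tag{A.12}$$

We work conditionally on subsample 0, on the event $\mathcal E_0(\alpha_*)$. By monotonicity of $V$ and $\hat V$, Lemma A.4 applies with this $\bar V$ at every $\alpha\ge\alpha_*$.

**One good inverse.** Let $\rho_*$ be the smallest power of two that is at least $8\alpha_*\bar V+1/n$. It belongs to the grid of Step 1, because $\alpha V(\alpha)\le K/4$. Let $G_*$ be the operator of Step 1 at $(\alpha_*,\rho_*)$.

Lemma A.4 with $q=m$ gives $t\le1/8$, $\mathbb E(\xi^2+\zeta^2)\lesssim N_*$ and $\mathbb E\chi^2\lesssim nN_*$. The event $\mathcal E_1=\{\xi+\zeta\le1/40\}$ thus satisfies

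$$\mathbb P(\mathcal E_1^c)\lesssim N_*,\qquad \mathbb E\{\sigma(G_*)^2\mathbf 1_{\mathcal E_1}\}\lesssim nN_*.\tag{A.13}$$

On $\mathcal E_1$, inequality (A.11) holds for $G_*$ and $\alpha_*$.

**The confidence set.** Condition also on subsamples 1 and 2, and fix one $G$ of Step 1. By Lemma A.1, a block mean of $\|Gw_i\|^2$ is within $\sigma(G)^2/2$ of $\sigma(G)^2$ with probability at least $1-4K/k\ge3/4$. A pair $(GT^{(3)}_b,Gr^{(3)}_b)$ is within squared distance $8K\sigma(G)^2/k$ of $(GT,Gr)$ with probability at least $3/4$.

Apply Lemma A.2 and a union bound over the $\mathcal O(\log^2n)$ operators $G$. Outside an event of probability $\lesssim n^{-2}\log^2n$, for all $G$ and all $f$ with $\|f\|^2\le K$,

$$\tfrac12\sigma(G)^2\le\hat\sigma_G^2\le\tfrac32\sigma(G)^2,\qquad \|\hat r_G-\hat T_Gf-GT(\varphi-f)\|^2\le144K^2\sigma(G)^2/k.$$

As $\kappa\ge288K^2$, this implies

$$\varphi\in\mathcal C,\qquad \sup_{f\in\mathcal C}\|G_*T(f-\varphi)\|\lesssim\sigma(G_*)/\sqrt k.\tag{A.14}$$

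**The penalties.** Let $p_\alpha(f)=\min\{\|R_\alpha f\|,\ \|Y_\alpha f\|+(k\alpha)^{-1}\}$. The operators $R_\alpha$ and $Y_\alpha$ are functions of $T^*T$, and $0\le Y_{\alpha_*}\le Y_\alpha\le R_\alpha$ for $\alpha\ge\alpha_*$. Moreover $Y_{\alpha_*}\phi_j=0$ when $\lambda_j^2\ge3\alpha_*$. Hence

$$\|Y_{\alpha_*}f\|\le p_\alpha(f)\quad(\alpha\ge\alpha_*),\qquad p_{\alpha_*}(\varphi)^2\lesssim B(\alpha_0).\tag{A.15}$$

Fix $\alpha\ge\alpha_*$ in $\mathcal A$. By (A.12), Lemma A.4 applies to block $b$ with $q=k$ and $\rho=(k\alpha)^2/\kappa$. Call the block *good* if its variables satisfy

$$\xi^2\le8C_2\bar V/k,\qquad \zeta^2\le8C_2\min\{\kappa^{-1},(k\alpha)^{-2}\}.$$

The blocks are good independently, each with probability at least $3/4$. By Lemma A.2, outside an event of probability $\lesssim n^{-2}\log n$, more than half of the blocks are good at every $\alpha\ge\alpha_*$.

On a good block, $\xi\le1/8$ and $\zeta\le1/8$. Also $\xi\lesssim\eta$ and $t=\kappa\bar V/(k^2\alpha)\lesssim\eta$. We use (A.3) for the first entry of the penalty and (A.2) for the second. For all $f$ with $\|f\|^2\le K$, we get

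$$p_{\alpha,b}(f)\le C_3\,p_\alpha(f)+C_4\eta,\qquad p_\alpha(f)\le C_3\,p_{\alpha,b}(f)+C_4\eta,\tag{A.16}$$

with $C_4=C_4(K)$. The median over $b$ lies between the values of two good blocks, so it satisfies (A.16) as well.

**The selection.** Assume that all the above events occur. Let $\alpha\ge\alpha_*$ and let $b$ be any block. By (A.11), (A.14) and (A.15),

$$\|f_{\alpha,b}-\varphi\|\le2p_\alpha(f_{\alpha,b})+2p_{\alpha_*}(\varphi)+\mathcal O\big(\sigma(G_*)/\sqrt k\big).$$

Since $\kappa\ge2C_3$, the median version of (A.16) gives $2p_\alpha(f_{\alpha,b})\le s_{\alpha,b}+2C_4\eta$.

Next let $b_*$ be a good block at $\alpha_*$, with candidate $f_*$ and score $s_*$. Because $\varphi\in\mathcal C$, (A.16) gives

$$s_*\lesssim p_{\alpha_*}(f_*)+\eta\lesssim p_{\alpha_*,b_*}(f_*)+\eta\le p_{\alpha_*,b_*}(\varphi)+\eta\lesssim p_{\alpha_*}(\varphi)+\eta.$$

Put $\delta=C_5\{p_{\alpha_*}(\varphi)+\eta+\sigma(G_*)/\sqrt k\}$ with $C_5=C_5(K)$ large enough. We have shown that

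$$s_*\le\delta,\qquad \|f_{\alpha,b}-\varphi\|\le s_{\alpha,b}+\delta\quad\text{for all }\alpha\ge\alpha_*\text{ and all }b.$$

In particular $\|f_*-\varphi\|\le2\delta$, and criterion (2.2) is at most $4\delta$ at $(\alpha_*,b_*)$. It is therefore at most $4\delta$ at the selected pair $(\hat\alpha,\hat b)$.

If $\hat\alpha\ge\alpha_*$, then $\|\hat\varphi-\varphi\|\le s_{\hat\alpha,\hat b}+\delta\le5\delta$. If $\hat\alpha<\alpha_*$, then $\|\hat\varphi-f_*\|\le4\delta+s_*\le5\delta$, and so $\|\hat\varphi-\varphi\|\le7\delta$.

The excluded events have total probability $\lesssim N_*$, since $N_*\ge1/n$. By (A.13) and (A.15),

$$\mathbb E\|\hat\varphi-\varphi\|^2\lesssim B(\alpha_0)+\eta^2+nN_*/k+N_*\lesssim B(\alpha_0)+\ell N_*+\ell^4N_*^2.\qquad\square$$

### A.2 Proof of Corollary 2.1

The inequality $x^{1+\gamma}/(\alpha+x)^2\le\alpha^{\gamma-1}$ and Assumption 3 give $V(\alpha)\le\Gamma^2\alpha^{\gamma-1}$. At $\alpha=\alpha_n(L)$, definition (2.3) reads

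$$L/n\le\alpha^{\beta+1-\gamma},\qquad L/n^2\le\alpha^{\beta+2-\gamma},\qquad L/n^3\le\alpha^{\beta+2}.\tag{A.17}$$

Take $L=\log n$. Then $N(\alpha)\log n\lesssim\alpha^\beta$. Since $\alpha$ decreases polynomially in $n$, we also have $N(\alpha)^2\log^4n=o(\alpha^\beta)$.

If $\beta\le2$, then $B(\alpha)\le\|R_\alpha\varphi\|^2\le\Gamma\alpha^\beta$. If $\beta>2$, the second entry of $B$ and (A.17) give $B(\alpha)\le\Gamma\alpha^\beta+\alpha^{2(\beta-\gamma)}\lesssim\alpha^\beta$, because $\beta>2\gamma$. $\square$

### A.3 Proof of Theorem 3.1

**Upper bound in (i).** Here the indices are known. Let

$$\alpha=\alpha_n(1),\quad \tau=\alpha^{\beta/2},\quad \bar V=2\Gamma^2\alpha^{\gamma-1},\quad \rho_1=8\alpha\bar V+1/n,\quad \rho_2=\rho_1/\tau.$$

By (A.17), $\bar V/n+\rho_1/(n\alpha)^2\lesssim\tau^2$. From $(T^{(1)},T^{(2)})$, compute $G$ with $\rho_1$, and compute $X,Y$ with $\rho_2$. Let $Q=X$ if $\beta\le2$ and $Q=Y$ otherwise. Let $\check\varphi$ minimize

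$$\|G(r^{(3)}-T^{(3)}f)\|+\|Qf\|\qquad\text{over }\|f\|^2\le K.$$

Index the quantities of Lemma A.4 by 1 and 2 according to the value of $\rho$. On $\mathcal E_0(\alpha)$ we have $t_1\le1/8$, $t_2\le\tau/8$, and, conditionally on subsample 0,

$$\mathbb E(\xi_1^2+\zeta_1^2+\chi_1^2/n+\xi_2^2)\lesssim\tau^2,\qquad \mathbb E\zeta_2^2\lesssim\min\{\tau,(n\alpha)^{-2}\}.$$

Let $\mathcal E$ be the part of $\mathcal E_0(\alpha)$ on which $\xi_1+\zeta_1$, $\xi_2+\zeta_2$ and $\|G(T^{(3)}-T)\|$ are all at most $1/40$. Markov's inequality, (A.5) and Lemma A.1 give $\mathbb P(\mathcal E^c)\lesssim\tau$.

On $\mathcal E$, inequality (A.2) and $\|Y_\alpha f\|\le\|R_\alpha f\|$ give $\|Y_\alpha f\|\le\|Qf\|+\|f\|/5$. Then (A.11) yields $\|f\|\le4(\|GT^{(3)}f\|+\|Qf\|)$ for all $f$. Take $f=\check\varphi-\varphi$ and use the minimizing property of $\check\varphi$:

$$\|\check\varphi-\varphi\|\le8\|G(r^{(3)}-T^{(3)}\varphi)\|+8\|Q\varphi\|.$$

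On $\mathcal E$, the first term has mean square $\lesssim\tau^2$, by Lemma A.1 and (A.5). For the second term there are two cases.

- If $\beta\le2$, (A.3) gives $\|Q\varphi\|\lesssim\tau+\xi_2$.
- If $\beta>2$, (A.2) and $\|Y_\alpha\varphi\|^2\le\Gamma(3\alpha)^\beta$ give $\|Q\varphi\|\lesssim\tau+\xi_2+\zeta_2$. In this case $(n\alpha)^{-2}\le\alpha^{2(\beta-\gamma)}\le\tau^2$.

In both cases $\mathbb E(\|\check\varphi-\varphi\|^2\mathbf 1_{\mathcal E})\lesssim\tau^2$.

Now apply this construction to three disjoint samples of size $\lfloor n/3\rfloor$, and take the metric median of the three estimates. With probability $1-\mathcal O(\tau^2)$, at least two of the three copies of $\mathcal E$ occur. By Lemma A.2(ii), the squared error is then at most nine times the sum of the squared errors of those copies. Otherwise it is at most $4K$. The risk is therefore $\mathcal O(\tau^2)=\mathcal O(\pi_n(1))$.

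**Two families of distributions.** We use the two-point argument for adaptation of Lepski (1990) and Brown and Low (1996), with a random direction for the first stage. Mikusheva and Sun (2022) likewise exploit the unknown direction of the first stage in their impossibility result for testing.

Fix a unit vector $\phi\in\mathcal F$ and identify $\mathbb R^d$ with a subspace of $\mathcal W$. Let $0<\lambda\le1$ and $0\le\theta\le\lambda^\beta$. Let $x$ and $y$ be independent standard normal variables. For a unit vector $\psi\in\mathbb R^d$, set

$$z=x\phi,\qquad w=\lambda(x+\theta y)\psi+\nu,$$

where $\nu$ is independent of $(x,y)$. We use two designs.

- *Design I:* $d=\lceil\lambda^{-2\gamma}\rceil$, $\nu\sim\mathcal N(0,I_d/d)$, and $\psi$ is uniform on $\{\pm d^{-1/2}\}^d$.
- *Design II:* $d=2n+2$, $\nu\sim\mathcal N(0,(I_d-\psi\psi^\top)/d)$, and $\psi$ is uniform on the unit sphere.

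For each fixed $\psi$ we have $T=\lambda\psi\otimes\phi$ and $\varphi=\theta\phi$. The error $u=y-\theta x$ is independent of $w$, so $\Omega=(1+\theta^2)\Sigma$. Moreover $\operatorname{tr}\Sigma\le3$ and $\langle\Omega\psi,\psi\rangle\le6\lambda^{2\gamma}$. These Gaussian distributions thus belong to $\mathcal P_{\beta,\gamma}$. For $\theta=0$ they belong to every $\mathcal P_{\beta',\gamma}$.

To make $T$ injective, complete $\phi$ to an orthonormal basis by vectors $\phi'_j$, $j\ge1$. Choose orthonormal vectors $\psi'_j$ orthogonal to $\mathbb R^d$. With new independent standard normal variables $g_j$, add $\sum_j2^{-j}g_j\phi'_j$ to $z$ and $\sum_j\varepsilon_jg_j\psi'_j$ to $w$. Since $\gamma<1$, we can choose $\varepsilon_j>0$ with $2\sum_j4^{j\gamma}\varepsilon_j^{2-2\gamma}\le1$, and the distributions remain in the classes. The added coordinates are independent of the others and their law does not depend on $(\theta,\psi)$, so we omit them.

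Let $\mathbb P_\theta$ be the law of the sample when $\psi$ is drawn once, as specified above. Put

$$\mathcal I=\theta^2dn\lambda^2\min(1,n\lambda^2)\ \text{ in Design I},\qquad \mathcal I=\theta^2n^3\lambda^4\ \text{ in Design II}.$$

**Lemma A.5.** *There is a universal constant $C_6$ such that, for large $n$ and $\mathcal I\le2\log n$, every event $\mathcal B$ with $\mathbb P_\theta(\mathcal B)\ge1/2$ satisfies $\mathbb P_0(\mathcal B)\ge e^{-C_6(1+\mathcal I)}$.*

*Proof.* All constants in this proof are universal. Let $\mathbf x,\mathbf y\in\mathbb R^n$ collect the $x_i$ and $y_i$. Their law does not depend on $\theta$. Let $\mu_\theta=\lambda(\mathbf x+\theta\mathbf y)$, and let $W$ be the $n\times d$ matrix of instruments.

*Design I.* Given $(\mathbf x,\mathbf y)$, the columns of $\sqrt d\,W$ are independent with law $F_{\mu_\theta}$, where $F_\mu=\frac12\mathcal N(\mu,I_n)+\frac12\mathcal N(-\mu,I_n)$. We claim that the Kullback–Leibler divergence satisfies

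$$\mathrm{KL}(F_\mu,F_{\mu'})\lesssim\|\mu-\mu'\|^2\min(1,\bar\mu^2),\qquad \bar\mu=\max(\|\mu\|,\|\mu'\|).\tag{A.18}$$

Convexity gives the bound $\|\mu-\mu'\|^2/2$, which suffices if $\bar\mu>1$. Let $\bar\mu\le1$. The density of $F_\mu$ with respect to $\mathcal N(0,I_n)$ is $e^{-\|\mu\|^2/2}\cosh\langle\mu,\cdot\rangle\ge e^{-1/2}$. The product of the densities of $F_\mu$ and $F_{\mu'}$ has integral $\cosh\langle\mu,\mu'\rangle$. Bounding KL by the chi-square divergence, we find

$$\mathrm{KL}(F_\mu,F_{\mu'})\lesssim\cosh\|\mu\|^2+\cosh\|\mu'\|^2-2\cosh\langle\mu,\mu'\rangle=\sum_{j\ge1}\frac{\|\mu^{\otimes2j}-\mu'^{\otimes2j}\|^2}{(2j)!}.$$

Each tensor difference has norm at most $2j\bar\mu^{2j-1}\|\mu-\mu'\|$, and (A.18) follows.

Summing over the columns and integrating over $(\mathbf x,\mathbf y)$ gives

$$\mathrm{KL}(\mathbb P_\theta,\mathbb P_0)\lesssim d\lambda^2\theta^2\,\mathbb E\big[\|\mathbf y\|^2\min\{1,\lambda^2(\|\mathbf x\|^2+\|\mathbf y\|^2)\}\big]\lesssim\mathcal I.$$

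By the data processing inequality, this divergence is at least $\frac12\log\{1/\mathbb P_0(\mathcal B)\}-\log2$. The claim follows.

*Design II.* Given $(\mathbf x,\mathbf y)$, the law of $W$ is invariant under right multiplication by orthogonal matrices. Its conditional law given $WW^\top$ is therefore free of $\theta$, and $(\mathbf x,\mathbf y,WW^\top)$ is sufficient. Under $\mathbb P_\theta$,

$$dWW^\top=d\mu_\theta\mu_\theta^\top+\mathsf W,$$

where $\mathsf W$ is a standard $n\times n$ Wishart matrix with $2n+1$ degrees of freedom, independent of $(\mathbf x,\mathbf y)$. Its density on the positive definite cone is proportional to $\det(\mathsf W)^{n/2}e^{-\operatorname{tr}\mathsf W/2}$.

Put $D=d(\mu_\theta\mu_\theta^\top-\mu_0\mu_0^\top)$. When $\mathsf W+D>0$, the ratio of the density under $\mathbb P_0$ to the density under $\mathbb P_\theta$ is

$$\Lambda=\det(I+\mathsf W^{-1}D)^{n/2}\,e^{-\operatorname{tr}D/2}.$$

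Otherwise the ratio is $\Lambda=0$.

Write $D=OD_2O^\top$, where the two columns of $O$ form an orthonormal basis of the span of $\mathbf x$ and $\mathbf y$. We use the following fact (Muirhead, 1982, Theorem 3.2.11). If $\mathsf W$ is a standard $n\times n$ Wishart matrix with $p\ge n$ degrees of freedom and $O$ is fixed, then $U=(O^\top\mathsf W^{-1}O)^{-1}$ is a standard $2\times2$ Wishart matrix with $p-n+2$ degrees of freedom. Here $p-n+2=n+3$, so $\mathbb E\|U/n-I\|_2^2\lesssim1/n$.

Also $\|D\|_2\le d\|\mu_\theta-\mu_0\|(\|\mu_\theta\|+\|\mu_0\|)$. By Markov's inequality, with $\mathbb P_\theta$-probability at least $3/4$,

$$\|U/n-I\|_2\lesssim n^{-1/2},\qquad \|D_2\|_2\lesssim n^2\lambda^2\theta=\sqrt{n\mathcal I}.$$

The nonzero eigenvalues of $\mathsf W^{-1}D$ are those of $U^{-1/2}D_2U^{-1/2}$. On the last event they are $\mathcal O(\sqrt{\mathcal I/n})$, so they lie in $[-1/2,1/2]$ for large $n$. In particular $\mathsf W+D>0$. Since $\log(1+s)\ge s-s^2$ on that interval,

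$$\log\Lambda\ge\tfrac12\operatorname{tr}\{(nU^{-1}-I)D_2\}-\tfrac n2\|U^{-1}\|^2\|D_2\|_2^2\ge-C(\sqrt{\mathcal I}+\mathcal I).$$

Hence $\mathbb P_0(\mathcal B)\ge\mathbb E_\theta(\Lambda\mathbf 1_{\mathcal B})\ge\frac14e^{-C(\sqrt{\mathcal I}+\mathcal I)}$. $\square$

**Lower bounds.** Let $L\in\{1,\log n\}$ and $c\in(0,1]$. Choose $\lambda^2=\alpha_n(L)$ and $\theta=c\lambda^\beta$, so that $\theta^2=c^2\pi_n(L)$.

If the maximum in (2.3) is attained by its first or second entry, use Design I. Since $d\le2\lambda^{-2\gamma}$,

$$\mathcal I\le2c^2\min\{n\lambda^{2(\beta+1-\gamma)},\ n^2\lambda^{2(\beta+2-\gamma)}\}=2c^2L.$$

Otherwise use Design II, for which $\mathcal I=c^2n^3\lambda^{2(\beta+2)}=c^2L$.

For an estimator $\tilde\varphi$, let $\mathcal B=\{\|\tilde\varphi\|\ge\theta/2\}$. If $\mathbb P_\theta(\mathcal B)<1/2$, then

$$\sup_{\mathcal P_{\beta,\gamma}}\mathbb E\|\tilde\varphi-\varphi\|^2\ge c^2\pi_n(L)/8.\tag{A.19}$$

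Otherwise Lemma A.5 shows that, under one of the distributions with $\theta=0$,

$$\mathbb E\|\tilde\varphi-\varphi\|^2\ge\tfrac14c^2\pi_n(L)\,e^{-C_6(1+2c^2L)}.\tag{A.20}$$

With $L=c=1$, either alternative gives the lower bound in (i).

For (ii), take $L=\log n$ and $c$ such that $2C_6c^2\le\epsilon/2$. The distribution in (A.20) belongs to $\mathcal P_{\beta',\gamma}$, and the right side is at least a constant times $n^{-\epsilon/2}\pi_n(1)$. For large $n$ this contradicts the hypothesis. Thus (A.19) holds. $\square$

### A.4 Proof of Proposition 3.1

Let $\lambda^{\beta+2}=1/(2n)$, $\theta=\lambda^\beta$ and $d=\lceil\lambda^{-2\gamma}\rceil$. Fix unit vectors $\phi\in\mathcal F$ and $\psi\in\mathbb R^d$. Let $w\sim\mathcal N(0,I_d/d)$ and $u\sim\mathcal N(0,1)$ be independent, and set

$$x=\lambda d\langle w,\psi\rangle-u,\qquad z=x\phi,\qquad y=\theta x+u.$$

Then $T=\lambda\psi\otimes\phi$, $\varphi=\theta\phi$ and $\Omega=\Sigma=I_d/d$. Since $\lambda^2d\to0$ and $\theta\to0$, this distribution belongs to $\mathcal P_{\beta,\gamma}$ for large $n$.

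Every $g(\Omega)$ acts on $\mathbb R^d$ as a nonnegative scalar. Hence every $\bar\varphi_{\alpha,g}$ is a nonnegative multiple of $\Pi\phi$, where

$$\Pi=\frac1{n^2}\sum_{i,j}x_iy_j\langle w_i,w_j\rangle.$$

The diagonal part of $n\Pi$ has mean $\mathbb E(xy\|w\|^2)\to-1$ and variance $\mathcal O(1/n)$. The off-diagonal part has mean $(n-1)\theta\lambda^2\to1/2$. By the Hoeffding decomposition and Gaussian moment bounds, its variance is at most a constant times

$$n\lambda^2\,\mathbb E\{(x^2+y^2)\langle w,\psi\rangle^2\}+\mathbb E\{x_1^2y_2^2\langle w_1,w_2\rangle^2\}\lesssim\frac{n\lambda^2+1}{d}\le\lambda^{2\gamma-\beta}+\lambda^{2\gamma}.$$

This tends to zero because $\beta<2\gamma$. Therefore $n\Pi\to-1/2$ in probability. When $\Pi\le0$, every $\bar\varphi_{\alpha,g}$ is at distance at least $\theta$ from $\varphi$, and $\theta^2=(2n)^{-2\beta/(\beta+2)}$. $\square$
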